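# Prescribing the Residuals and Step Sizes of Newton's Method with Exact Line Search for the Algebraic Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take any controllable and detectable single-input continuous-time algebraic Riccati equation of order $n$, and start from the cost matrix of almost any stabilizing feedback. We show that a change of state coordinates alone can make Newton's method with exact line search produce any $n$ strictly decreasing positive residual norms. The number $n$ cannot be increased. With several inputs, the corresponding number lies between the smallest and the largest controllability index. Initial step sizes can be prescribed in a similar way. If there are fewer inputs than states, then for almost all such starts the worst-case number of steps needed to halve the residual, over coordinate changes of condition number at most $\kappa$, has exact order $\kappa^2$.

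## 1 Introduction

This paper concerns the continuous-time algebraic Riccati equation (CARE)

$$0=\mathcal R(X)=F+A^TX+XA-XBB^TX, \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $F=F^T\ge0$. Throughout, $B$ has rank $m$, $(A,B)$ is controllable, $(A,F)$ is detectable, and arithmetic is exact.

A feedback $K\in\mathbb R^{m\times n}$ is *stabilizing* if $A-BK$ is stable, and a symmetric $X$ is stabilizing if $B^TX$ is. Equation (1) has a unique stabilizing solution $X^*$. The *cost matrix* $P(K)$ of a feedback is defined by

$$(A-BK)^TP(K)+P(K)(A-BK)=-F-K^TK, \tag{2}$$

and $P(K)\ge X^*\ge0$ for stabilizing $K$ [11]. Kleinman's form of Newton's method [9] starts from such a cost matrix. Every full Newton step from a stabilizing matrix also ends at one.

Benner and Byers [2, 3] proposed to choose the length of each Newton step so as to minimize the Frobenius norm of the next residual. We state their method with the state coordinates made explicit. For nonsingular $T$, write $\|M\|_T=\|T^TMT\|_F$.

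**Algorithm 1 (Exact line search in the coordinates $T$)**

1. Choose a stabilizing feedback $K$ and set $X_0\leftarrow P(K)$.
2. FOR $j=0,1,2,\dots$, as long as $\mathcal R(X_j)\ne0$:
   - 2.1 $K_j\leftarrow B^TX_j$.
   - 2.2 Solve $(A-BK_j)^TN_j+N_j(A-BK_j)=-\mathcal R(X_j)$.
   - 2.3 Let $t_j$ minimize $\|\mathcal R(X_j+tN_j)\|_T$ over $t\in[0,2]$.
   - 2.4 $X_{j+1}\leftarrow X_j+t_jN_j$.

Substituting $x=Tz$ in $\dot x=Ax+Bu$ gives the descriptor system $T\dot z=ATz+Bu$, whose generalized CARE is $T^T\mathcal R(X)T=0$. Algorithm 1 is precisely [2, Algorithm 2] applied to that equation. Equivalently, it is the usual line search for the standard CARE with coefficients $T^{-1}AT$, $T^{-1}B$, $T^TFT$ and unknown $T^TXT$. The choice of $T$ has no effect on the control problem, on its open-loop and closed-loop poles, or on the iterates $X_j$ of Newton's method with unit steps.

It is shown in [2] that the iterates remain stabilizing and that the residual norms decrease strictly. The iteration converges, ultimately quadratically, if the step sizes stay bounded away from zero. Guo and Laub [8] replaced controllability by stabilizability in this theory, and the line search is now also used in low-rank solvers [4, 12]. Implementations guard against stagnation by inserting full Newton steps [13]. For general nonlinear systems it is classical that damping based on the residual depends on the scaling of the equations and can force very short steps [1, 6].

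The following example shows that coordinates matter even for a textbook equation.

**Example 1** Consider the double integrator with

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad F=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad X^*=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad X_0=\begin{bmatrix}ab&a\\a&b\end{bmatrix},$$

where $a>1$ is fixed and $b=\sqrt{2+2a}$. For $a$ near one, $X_0$ is an excellent starting guess. Now change the unit of velocity by taking $T=\operatorname{diag}(1,\kappa)$. As $\kappa\to\infty$, Algorithm 1 needs on the order of $\kappa^2$ steps to halve the residual norm. (See Section 5.)

We ask how much can be said about the initial residual norms, beyond their monotonicity, from the control problem and the starting guess. For GMRES, Greenbaum, Pták and Strakoš [7] proved that any nonincreasing curve is compatible with any nonzero eigenvalues; see [10] for the block case. Their theorem is the model for ours, although the methods differ. We know of no earlier result of this kind for (1).

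In our result the equation is given, and only $T$ is chosen. Let $\nu_{\min}$ and $\nu_{\max}$ be the smallest and largest controllability index of $(A,B)$; both equal $n$ if $m=1$. For almost all stabilizing $K$, every strictly decreasing positive sequence of length $\nu_{\min}$ occurs as the initial residual norms, while some sequence of length $\nu_{\max}+1$ does not. For instance, every single-input equation of order at least seven can be made to show the history

$$1,\quad10^{-2},\quad10^{-4},\quad10^{-8},\quad0.99\cdot10^{-8},\quad0.98\cdot10^{-8},\quad10^{-20}.$$

Here and below, "almost all" means all outside the zero set of a nonzero polynomial in the entries of $K$. This includes feedbacks arbitrarily close to the optimal one.

Section 2 analyzes a single line search. Section 3 contains the main tool: for almost all $K$, successive feedback updates have at least the rank of the corresponding Krylov matrix. In Section 4 we prescribe residual norms and step sizes. Section 5 proves matching bounds on the length of a stagnation phase, and Section 6 gives conclusions.

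## 2 A Single Line Search

We begin with some formulas that hold for arbitrary step sizes $t_j\in[0,2]$. Define the *feedback update* $D(K)=B^TP(K)-K$. Equation (2) gives $\mathcal R(P(K))=-D(K)^TD(K)$, and Step 2.2 gives $X_j+N_j=P(K_j)$. Put

$$K_{-1}=K,\qquad t_{-1}=1,\qquad D_j=D(K_j),\qquad V_j=D_j^TD_j,\qquad R_j=\mathcal R(X_j).$$

Then $D_j=B^TN_j$ for $j\ge0$, and

$$K_{j+1}=K_j+t_jD_j\qquad(j\ge-1), \tag{3}$$

$$R_0=-V_{-1},\qquad R_{j+1}=(1-t_j)R_j-t_j^2V_j\qquad(j\ge0). \tag{4}$$

The recursion (4) is [2, (4)]. It shows that $R_j\le0$ as long as no step size exceeds one.

Every $X\ge0$ with $\mathcal R(X)\le0$ is stabilizing. Indeed, if $(A-BB^TX)w=\lambda w$ with $\operatorname{Re}\lambda\ge0$, then

$$0\le2\operatorname{Re}\lambda\;w^HXw\le-w^HFw-\|B^TXw\|^2.$$

Hence $Fw=0$ and $Aw=\lambda w$, and detectability gives $w=0$. In particular, $X_0$ is stabilizing. By [2, Lemma 9], if $X_j$ is stabilizing, then so is $X_j+tN_j$ for every $t\in[0,2]$. All iterates are therefore well defined.

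Step 2.3 is an instance of the following problem, with $M=T^TR_jT$ and $V=T^TV_jT$. We write $\langle M,V\rangle=\operatorname{trace}(MV)$.

**Lemma 1** *Let $M\ne0$ and $V$ be symmetric, and put $M(t)=(1-t)M-t^2V$ and $f(t)=\|M(t)\|_F^2$. Then $f$ has exactly one local minimizer $t_*$ on $[0,2]$, and any stationary point in $(0,2)$ equals $t_*$. The ratio $\rho_*=\|M(t_*)\|_F/\|M\|_F$ has the following properties.*

(a) *$\rho_*\le1-t_*/2$.*

(b) *If $\langle M,V\rangle\le0$, then $\rho_*^2\ge(1-t_*)(1-t_*/2)$.*

(c) *If $\|V\|_F\le C\|M\|_F$ with $C\ge1/2$, then $\rho_*\le1-1/(4C)$.*

(d) *For $t\in(0,2)$ and $\rho>0$, define*

$$\beta(t,\rho)=\frac1{t^2}\Big(1-t-\frac{2\rho^2}{2-t}\Big),\qquad\gamma(t,\rho)=\frac1{t^4}\Big((1-t)^2+\frac{3t-2}{2-t}\,\rho^2\Big).$$

*If $\langle M,V\rangle=\beta(t,\rho)\|M\|_F^2$ and $\|V\|_F^2=\gamma(t,\rho)\|M\|_F^2$, then $t_*=t$ and $\rho_*=\rho$.*

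**Proof:** Direct calculation gives

$$tM'(t)=2M(t)-(2-t)M,\qquad M(t)+(1-t)M'(t)=-t(2-t)V. \tag{5}$$

At a stationary point $t\in(0,2)$ we have $\langle M(t),M'(t)\rangle=0$. The second identity then yields

$$\tfrac12f''(t)=\|M'(t)\|_F^2-2\langle M(t),V\rangle=\|M'(t)\|_F^2+\frac{2\|M(t)\|_F^2}{t(2-t)}.$$

This is positive, since by the first identity $M(t)$ and $M'(t)$ cannot both vanish. Every stationary point in $(0,2)$ is thus a strict local minimizer, so there is at most one. Moreover, $f'(0)=-2\|M\|_F^2<0$ and $f'(2)=2\|M+4V\|_F^2\ge0$. It follows that $t_*$ is unique, positive and stationary.

By (5), a point $t>0$ is stationary if and only if

$$2\|M(t)\|_F^2=(2-t)\langle M(t),M\rangle. \tag{6}$$

The Cauchy–Schwarz inequality gives (a). Part (b) follows from $\langle M(t),M\rangle\ge(1-t)\|M\|_F^2$. For (c), use $\|M(t)\|_F\le(1-t+Ct^2)\|M\|_F$ at $t=1/(2C)$. In (d), substitution gives

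$$\|M(t)\|_F^2=\rho^2\|M\|_F^2,\qquad\langle M(t),M\rangle=\frac{2\rho^2}{2-t}\|M\|_F^2,$$

so (6) holds. $\square$

**Remark 2** The case of two local minima in $[0,2]$, provided for in [2, Remark 2], never occurs. Thus $K$ and $T$ determine the whole run of Algorithm 1.

## 3 Independence of the Feedback Updates

The *controllability indices* $\nu_1,\dots,\nu_m$ are the positive integers with

$$\operatorname{rank}\,[B,AB,\dots,A^{k-1}B]=\sum_{i=1}^m\min(k,\nu_i)\qquad\text{for all }k\ge1.$$

This rank equals $km$ for $k\le\nu_{\min}$ and equals $n$ for $k\ge\nu_{\max}$. We compare it with the rank of

$$\mathcal D_k(K,t)=\begin{bmatrix}D_{-1}\\D_0\\\vdots\\D_{k-2}\end{bmatrix}\in\mathbb R^{km\times n},$$

which by (3) depends on $K$ and on $t_0,\dots,t_{k-3}$.

The matrix $\mathcal D_k$ makes sense, even for nonstabilizing $K$, whenever the Lyapunov operators in (2) are nonsingular at $K_{-1},\dots,K_{k-2}$. By Cramer's rule, its entries are quotients of polynomials in $(A,B,F,K,t)$ whose denominators do not vanish at such points.

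For a chain of integrators, the iteration (3) turns out to be a damped Newton iteration for polynomial spectral factorization, the continuous-time analogue of Wilson's method [14]. We describe that iteration first.

Write $p^*(s)=p(-s)$ and $\varphi(s)=(-1)^\nu s^{2\nu}$. Suppose that $p$ is monic of degree $\nu$ and coprime to $p^*$. Then there is a unique polynomial $q$ of degree less than $\nu$ with

$$p^*q+pq^*=\varphi-pp^*. \tag{7}$$

To see this, note that the left side is injective in $q$, and that both sides lie in the $\nu$-dimensional space of even polynomials of degree less than $2\nu$. Define $\Phi_\tau(p)=p+\tau q$.

Let $\mathbb F$ be a finitely generated subfield of $\mathbb R$. We call a monic complex polynomial *generic* if its non-leading coefficients are algebraically independent over $\mathbb F$.

**Lemma 3** *Let $\tau_1,\tau_2,\ldots\in\mathbb F\cap(0,2)$, and let $p_0$ be generic of degree $\nu$. Then all iterates $p_i=\Phi_{\tau_i}(p_{i-1})$ are defined and generic, and $p_1-p_0,\dots,p_\nu-p_{\nu-1}$ are linearly independent.*

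The proof runs the iteration backward and is deferred to Appendix A. A high-gain limit extends the lemma to every equation (1).

**Theorem 4** *Let $k\ge1$ and $t_0,\dots,t_{k-3}\in(0,2)$. For almost all stabilizing $K$,*

$$\operatorname{rank}\mathcal D_k(K,t)\ge\operatorname{rank}\,[B,AB,\dots,A^{k-1}B]. \tag{8}$$

**Proof:** It suffices to find one real $K$, stabilizing or not, at which $\mathcal D_k$ is defined and (8) holds. A minor of the required order is then a nonzero rational function of $K$, and it is defined at every stabilizing $K$.

*One chain.* Let $A=J_\nu$ be the lower shift matrix, $B=e_1$ and $F=0$. Put $v(s)=(s^{\nu-1},\dots,s,1)^T$ and $p=s^\nu+Kv$. Then $p$ is the characteristic polynomial of $A-BK$, and $(A-BK)v=sv-pe_1$.

Multiply (2) by $v(-s)^T$ on the left and by $v(s)$ on the right. With $q=D(K)v$, the result is

$$p^*(Kv+q)+p\,(Kv+q)^*=(Kv)(Kv)^*.$$

Since $Kv=p-s^\nu$, this is (7). Hence the step $K\mapsto K+\tau D(K)$ is the step $p\mapsto\Phi_\tau(p)$.

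*Several chains.* Let

$$A_\infty=\operatorname{diag}(J_{\nu_1},\dots,J_{\nu_m}),\qquad B_\infty=\operatorname{diag}(e_1,\dots,e_1),\qquad F_\infty=0.$$

Let $\mathbb F=\mathbb Q(t_0,\dots,t_{k-3})$. Choose a block diagonal feedback $\hat K$ whose $n$ free entries are real and algebraically independent over $\mathbb F$. Apply Lemma 3 to each block, with step sizes $1,t_0,\dots,t_{k-3},1,1,\dots$.

In each block, every iterate is generic and depends rationally on the initial polynomial. The initial coefficients are therefore algebraic over the current ones. So at each stage the $n$ roots of the $m$ current polynomials are algebraically independent. No sum of two of them, equal or distinct, is zero, and the full Lyapunov operator is nonsingular.

By induction, all feedbacks and updates are defined and block diagonal, and the blocks follow Lemma 3. Consequently $\mathcal D_k$ has rank at least $\sum_i\min(k,\nu_i)$.

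*The general case.* We use a basis of Brunovský type [5]. The subspaces

$$\mathcal U_l=\{u\in\mathbb R^m:\ A^lBu\in\operatorname{range}[B,\dots,A^{l-1}B]\}$$

increase from $\mathcal U_0=\{0\}$ to $\mathcal U_n=\mathbb R^m$. Choose an orthonormal basis of $\mathbb R^m$ that contains a basis of each $\mathcal U_l$. An orthogonal change of inputs preserves $BB^T$ and the rank of $\mathcal D_k$, so we may assume that this is the standard basis.

Let $b_i=Be_i$, and let $\nu_i$ be the least $l$ with $e_i\in\mathcal U_l$. The vectors $A^lb_i$ with $\nu_i>l$ form a basis of $\operatorname{range}[B,\dots,A^lB]$ modulo $\operatorname{range}[B,\dots,A^{l-1}B]$. Thus the $\nu_i$ are the controllability indices, and the vectors $A^lb_i$, $0\le l<\nu_i$, form a basis of $\mathbb R^n$. Moreover, $A^{\nu_i}b_i$ is a combination of basis vectors with exponents $l<\nu_i$.

For $\omega\ge1$, let $S$ have the columns $\omega^{-l}A^lb_i$, ordered chain by chain. Put

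$$\hat A=\omega^{-1}S^{-1}AS,\qquad\hat B=S^{-1}B,\qquad\hat F=\omega^{-2}S^TFS.$$

Then $\hat B=B_\infty$, while $\hat A\to A_\infty$ and $\hat F\to0$ as $\omega\to\infty$. By continuity, for large $\omega$ the matrix $\mathcal D_k$ for $(\hat A,\hat B,\hat F,\hat K)$ is defined and has the required rank.

Finally, take $K=\omega\hat KS^{-1}$. The cost matrices of the two systems are related by $\hat P=\omega^{-1}S^TPS$, so the updates satisfy $\hat D_j=\omega^{-1}D_jS$. Hence (8) holds at $K$. $\square$

We call a stabilizing $K$ *regular* if (8) holds for $k=1,\dots,\nu_{\max}$ when all $t_j=1$. This is a condition on Newton's method with unit steps, and it does not involve $T$. By Theorem 4, almost all stabilizing feedbacks are regular.

## 4 Prescribed Residuals and Step Sizes

We write $r_j=\|R_j\|_T$ for the residual norms of Algorithm 1. A sequence is *attainable* from $K$ if, for some nonsingular $T$, it is an initial segment of $r_0,r_1,\dots$.

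When the updates are independent, the choice of $T$ allows us to replace them by any independent vectors.

**Lemma 5** *Let $K$ be stabilizing, let $t_0,\dots,t_{k-2}\in(0,2)$, and suppose that $\mathcal D_k(K,t)$ has rank $km$. Let $g_{-1},\dots,g_{k-2}\in\mathbb R^k$ be linearly independent, and define*

$$M_0=-g_{-1}g_{-1}^T,\qquad M_{j+1}=(1-t_j)M_j-t_j^2g_jg_j^T. \tag{9}$$

*Suppose that each $t_j$ is the minimizer in Lemma 1 for $M=M_j$ and $V=g_jg_j^T$. Then, for some $T$, Algorithm 1 takes the steps $t_0,\dots,t_{k-2}$, and $r_j=\|M_j\|_F$ for $0\le j\le k-1$.*

**Proof:** Let $G$ have the rows $g_j^T$. The $km\times n$ matrices $\mathcal D_k(K,t)$ and $m^{-1/4}[\,G\otimes I_m,\ 0\,]$ both have full row rank. So there is a nonsingular $T$ with

$$\mathcal D_k(K,t)\,T=m^{-1/4}[\,G\otimes I_m,\ 0\,].$$

The linear map $\iota(M)=m^{-1/2}\operatorname{diag}(M\otimes I_m,0)$ preserves the Frobenius norm, and $T^TV_jT=\iota(g_jg_j^T)$.

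Suppose that Algorithm 1 has taken the steps $t_0,\dots,t_{j-1}$. Then (4) and (9) give $T^TR_jT=\iota(M_j)$, so for $j\le k-2$ its next step size is $t_j$. The claim follows by induction. $\square$

We can now prove the main result.

**Theorem 6** *If $K$ is regular, then every strictly decreasing positive sequence of length $\nu_{\min}$ is attainable from $K$.*

**Proof:** Put $k=\nu_{\min}$. Let $r_0>\dots>r_{k-1}>0$ be the given sequence, and let $\rho_j=r_{j+1}/r_j$.

We first choose the step sizes. There is a unique $\theta_j\in(0,1)$ with $(1-\theta_j)(1-\theta_j/2)=\rho_j^2$. At this point,

$$\beta(\theta_j,\rho_j)=0,\qquad\gamma(\theta_j,\rho_j)=\frac{1-\theta_j}{2\theta_j^3}>0.$$

For $\theta_j<t<1$, the value $\beta(t,\rho_j)$ is negative. Hence there is a nonempty open interval $I_j\subset(\theta_j,1)$ on which

$$0<-\beta(t,\rho_j)<\sqrt{\gamma(t,\rho_j)/k}. \tag{10}$$

Since $K$ is regular, some minor of $\mathcal D_k(K,t)$ of order $km$ is a nonzero rational function of $t$. It cannot vanish on an open box. We may therefore choose $t_j\in I_j$ such that $\mathcal D_k(K,t)$ has rank $km$.

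Next we construct the vectors for Lemma 5. Take any $g_{-1}$ with $\|g_{-1}\|^2=r_0$. Suppose that $j\le k-2$, that $g_{-1},\dots,g_{j-1}$ are independent, and that $\|M_j\|_F=r_j$.

The matrix $M_j$ is negative semidefinite, with range in the span of these $j+1<k$ vectors. It therefore has a unit eigenvector $x$ in that span with eigenvalue $-\lambda$, where $\lambda\ge r_j/\sqrt k$. Let $z$ be a unit vector orthogonal to the span. Put $g_j=\xi x+\zeta z$, where

$$\xi^2=-\beta(t_j,\rho_j)\,r_j^2/\lambda,\qquad\zeta^2=\sqrt{\gamma(t_j,\rho_j)}\;r_j-\xi^2.$$

Both right sides are positive by (10). In particular, $g_j$ is independent of the earlier vectors. Furthermore,

$$\langle M_j,g_jg_j^T\rangle=\beta(t_j,\rho_j)\,r_j^2,\qquad\|g_jg_j^T\|_F^2=\gamma(t_j,\rho_j)\,r_j^2.$$

By Lemma 1(d), $t_j$ is the minimizer and $\|M_{j+1}\|_F=r_{j+1}$. This completes the induction, and Lemma 5 supplies $T$. $\square$

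Since $T^TMT$ depends on $n(n+1)/2$ parameters for the purposes of its Frobenius norm, one might expect much longer sequences to be attainable as well. The next theorem rules this out for arbitrary sequences.

**Theorem 7** *If $K$ is regular, then some strictly decreasing positive sequence of length $\nu_{\max}+1$ is not attainable from $K$.*

**Proof:** Put $k=\nu_{\max}$. Some minor of $\mathcal D_k(K,t)$ of order $n$ is a nonzero rational function of $t$. Let $g(t)$ be its numerator, and choose an integer $N>\deg g$. For $0<\varepsilon<1/2$, put $\varepsilon_j=\varepsilon^{N^j}$ and consider the box

$$\mathcal B=\{t:\ \varepsilon_j\le t_j\le2\varepsilon_j,\ \ 0\le j\le k-2\}.$$

On $\mathcal B$, a monomial $\prod_jt_j^{a_j}$ of $g$ lies within a factor $2^N$ of $\varepsilon^{\sum_ja_jN^j}$. These exponents differ for different monomials. For small $\varepsilon$, one monomial therefore dominates all the others, and $g$ has no zero on $\mathcal B$. Fix such an $\varepsilon$.

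For $t\in\mathcal B$, recursion (4) expresses $-R_{k-1}$ as a combination of $V_{-1},\dots,V_{k-2}$ with positive weights. Since $\mathcal D_k(K,t)$ has rank $n$, the matrix $-R_{k-1}$ is positive definite. By compactness, there is $C\ge1/2$ with

$$0\le V_{k-1}\le-CR_{k-1}\qquad\text{for all }t\in\mathcal B. \tag{11}$$

Now prescribe $r_0=1$ and $r_{j+1}=(1-\varepsilon_j)r_j$ for $0\le j\le k-2$, and suppose that some $T$ attains these values. Lemma 1(a) gives $t_j\le2\varepsilon_j<1$. Hence $R_j\le0$, and Lemma 1(b) gives $(1-t_j)^2\le(1-\varepsilon_j)^2$. The step sizes thus lie in $\mathcal B$.

Inequality (11) is preserved by congruence, and the Frobenius norm is monotone on positive semidefinite matrices. So $\|V_{k-1}\|_T\le Cr_{k-1}$, and Lemma 1(c) gives

$$r_k\le\Big(1-\frac1{4C}\Big)r_{k-1}.$$

The constant $C$ does not depend on $T$. Any prescribed $r_k$ strictly between this bound and $r_{k-1}$ is therefore unattainable. $\square$

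**Corollary 8** *Suppose that all controllability indices equal $n/m$, as is always the case for $m=1$. For almost all stabilizing $K$, every strictly decreasing positive sequence of length $k$ is attainable from $K$ if and only if $k\le n/m$.*

The step sizes are just as unrestricted as the residual norms. In addition, the bound of Lemma 1(a) is sharp at all of these steps simultaneously.

**Theorem 9** *Let $k=\nu_{\min}$, let $t_0,\dots,t_{k-2}\in(0,2)$, and let $\varepsilon>0$. For almost all stabilizing $K$ there is a $T$ such that Algorithm 1 takes exactly these step sizes and*

$$1-t_j/2-\varepsilon\le r_{j+1}/r_j\le1-t_j/2\qquad(0\le j\le k-2).$$

**Proof:** By Theorem 4, $\mathcal D_k(K,t)$ has rank $km$ for almost all $K$. Let $e_0,\dots,e_{k-1}$ be an orthonormal basis of $\mathbb R^k$, and put

$$g_{-1}=e_0,\qquad g_j=\xi_je_0+\eta\,e_{j+1}.$$

These vectors are independent for $\eta\ne0$. Define $\mu_0=1$ and $\mu_{j+1}=(1-t_j/2)\mu_j$.

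We choose $\xi_j$ inductively as a smooth function of $\eta$ near zero, in such a way that $M_j=-\mu_je_0e_0^T$ at $\eta=0$. Let $f$ be the function of Lemma 1 for $M_j$ and $g_jg_j^T$. At $\eta=0$,

$$\tfrac12f'(t_j)=\big((1-t_j)\mu_j+t_j^2\xi_j^2\big)\big(2t_j\xi_j^2-\mu_j\big).$$

This has a simple zero at $\xi_j=\sqrt{\mu_j/(2t_j)}$, where the first factor equals $\mu_{j+1}>0$. The implicit function theorem gives a smooth $\xi_j(\eta)$ with $f'(t_j)=0$. By Lemma 1, $t_j$ is then the minimizer. Also $M_{j+1}=-\mu_{j+1}e_0e_0^T$ at $\eta=0$, as required.

As $\eta\to0$, the ratios $\|M_{j+1}\|_F/\|M_j\|_F$ tend to $1-t_j/2$. Take a small $\eta\ne0$ and apply Lemma 5. The upper bound is Lemma 1(a). $\square$

## 5 The Length of a Stagnation Phase

Although only finitely many residual norms can be prescribed freely, stagnation can last arbitrarily long. It is enough to stretch a single direction of the state space. The lower bound below applies to every step size rule in $[0,2]$ that limits the growth of the residual norm, including backtracking and nonmonotone rules.

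If $m<n$ and $K$ is regular, then $\nu_{\max}\ge2$, and (8) gives $\operatorname{rank}\mathcal D_2>m$. Hence there is a unit vector $x$ with

$$D_{-1}x=0,\qquad D_0x\ne0. \tag{12}$$

We write $\operatorname{cond}(T)=\|T\|_2\|T^{-1}\|_2$.

**Theorem 10** *Let $K$ be stabilizing and let the unit vector $x$ satisfy (12). For $\kappa\ge1$, put $T=I+(\kappa-1)xx^T$, so that $\operatorname{cond}(T)=\kappa$. There are constants $c>0$ and $\eta_0\in(0,1/4]$, independent of $\kappa$, with the following property.*

*Let $\Lambda\ge1$, $0<\eta\le\eta_0$ and $J\le c\,\eta^2\kappa^2/\Lambda$. If $t_0,\dots,t_{J-1}\in[0,2]$ are any step sizes for which $\|R_j\|_T\le\Lambda\|R_0\|_T$ for all $j\le J$, then*

$$\|R_J\|_T\ge(1-\eta)\|R_0\|_T,\qquad X_J-X^*\ge(1-\eta)(X_0-X^*).$$

**Proof:** By (12), $R_0\ne0$ and $R_0x=0$, so $T^TR_0T=R_0$. Put $s_j=-x^TR_jx$. Since $Tx=\kappa x$, the hypothesis gives

$$|s_j|\le h:=\Lambda\|R_0\|_F/\kappa^2\qquad(j\le J).$$

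Let $N(X)$ denote the Newton step at $X$. Choose a closed ball of radius $\delta$ about $X_0$, consisting of stabilizing matrices, on which $\|N(X)\|_F\le C_0$ and $\|B^TN(X)x\|^2\ge\mu>0$. Put

$$\eta_0=\min(1/4,\ \delta/C_0),\qquad c=\frac{\mu}{4\|R_0\|_F}.$$

By induction, $X_j$ lies in this ball whenever $t_0+\dots+t_{j-1}\le\eta_0$.

We claim that $t_0+\dots+t_{J-1}\le\eta$. Otherwise, let $L\le J$ be the least index with $t_0+\dots+t_{L-1}>\eta$. For $j<L$, recursion (4) gives

$$\mu t_j^2\le t_j^2\|D_jx\|^2=s_{j+1}-s_j+t_js_j.$$

Summing, and using $s_0=0$ and $\sum_{j<L}t_j\le\eta+2$, we obtain $\mu\sum_{j<L}t_j^2\le4h$. The Cauchy–Schwarz inequality now yields

$$\eta^2<L\sum_{j<L}t_j^2\le\frac{4Jh}{\mu}=\frac{J\Lambda}{c\kappa^2}\le\eta^2,$$

a contradiction.

Thus all $t_j<1$ and $\prod_{j<J}(1-t_j)\ge1-\eta$. By (4), $-R_J\ge(1-\eta)(-R_0)\ge0$, which proves the first assertion. The second follows from

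$$X_{j+1}-X^*=(1-t_j)(X_j-X^*)+t_j(P(K_j)-X^*)\ge(1-t_j)(X_j-X^*).\qquad\square$$

The exact line search matches this bound. Let $H(T)$ be the least $j$ with $r_j\le r_0/2$ in Algorithm 1.

**Theorem 11** *For every stabilizing $K$ there is a constant $C$ such that $H(T)\le C\operatorname{cond}(T)^2$ for all nonsingular $T$.*

**Proof:** The set

$$\mathcal K=\{X:\ 0\le X\le X_0,\ \mathcal R(X)\le0\}$$

is compact, and by Section 2 its members are stabilizing. The residuals and the inverse Lyapunov operators are therefore bounded on $\mathcal K$. Hence there is $C_1\ge1/2$, independent of $T$, such that $\|V_j\|_F\le C_1\|R_j\|_F$ whenever $X_j\in\mathcal K$.

Suppose that $r_J>r_0/2$. By Lemma 1(a), $t_j<1$ for all $j<J$. Then $R_j\le0$, and so $N_j\le0$. Also $X_{j+1}=(1-t_j)X_j+t_jP(K_j)\ge0$. Thus $X_j\in\mathcal K$ for $j\le J$.

With $\kappa=\operatorname{cond}(T)$, it follows that $\|V_j\|_T\le C_1\kappa^2\|R_j\|_T$. Lemma 1(c) gives

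$$\frac12<\Big(1-\frac1{4C_1\kappa^2}\Big)^J,$$

so $J<3C_1\kappa^2$. We may take $C=3C_1+1$. $\square$

Taking $\Lambda=1$ and $\eta=\eta_0$ in Theorem 10, we obtain the following summary.

**Corollary 12** *If $m<n$, then for almost all stabilizing $K$ there are constants $c_1,c_2>0$, depending on the equation and on $K$, such that*

$$c_1\kappa^2\le\max_{\operatorname{cond}(T)\le\kappa}H(T)\le c_2\kappa^2\qquad\text{for all }\kappa\ge1.$$

**Example 1, continued** Here $R_0=\operatorname{diag}(1-a^2,0)$, and $X_0=P(K)$ for the stabilizing feedback $K=(a+\sqrt{a^2-1},\ b)$. Solving the Lyapunov equation in Step 2.2 gives

$$D_{-1}=\big(-\sqrt{a^2-1},\ 0\big),\qquad D_0=\frac{1-a^2}{2a}\,\big(1,\ 1/b\big).$$

So (12) holds with $x=(0,1)^T$. Theorems 10 and 11 show that $H(\operatorname{diag}(1,\kappa))$ has exact order $\kappa^2$.

**Example 2** Some feedbacks must be excluded from Theorem 6. For the equation of Example 1, take $K=(1,\sigma)$ with $\sigma>0$ and $\sigma\ne2$. With $d=(\sigma^2+4)/(2\sigma)>2$, we find

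$$X_0=\begin{bmatrix}d&1\\1&d\end{bmatrix},\qquad N_0=-\frac{d^2-4}{2d}\,I.$$

The step size $2d/(d+2)\in(1,2)$ leads exactly to $X^*$. Hence $r_1=0$ for every $T$.

**Remark 13** The safeguard of [2, Remark 16] replaces a very small step by a full one. It escapes Theorem 10 only by letting the residual grow. In the coordinates of that theorem, the first exact step size tends to zero as $\kappa\to\infty$. A full step instead gives $\|R_1\|_T\ge\kappa^2\|D_0x\|^2$, whereas $\|R_0\|_T$ does not depend on $\kappa$. The monotonicity statement in [2, Theorem 17] therefore does not extend to safeguard steps.

## 6 Conclusions

For a controllable and detectable single-input equation, started from the cost matrix of almost any stabilizing feedback, strict decrease is all that a coordinate-independent theory can assert about the first $n$ positive residual norms of the exact line search. One step later this is no longer true. With several inputs the threshold lies between $\nu_{\min}$ and $\nu_{\max}$. We have not determined its exact value when these indices differ.

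Small steps and flat stretches of the residual curve can occur in exact arithmetic, from very accurate starting guesses, and directly after a phase that looks like quadratic convergence. On their own, they do not show that the limiting accuracy has been reached. For a fixed equation and start, long stagnation requires ill-conditioned coordinates, and Corollary 12 gives the exact order of this dependence when $m<n$.

## A Proof of Lemma 3

Let $\mathcal P$ be the space of complex polynomials of degree at most $\nu$. The lemma will follow from this statement about one backward step.

*Let $p$ be generic of degree $\nu$, let $\tau\in\mathbb F\cap(0,2)$, and let $\mathcal W$ be a proper subspace of $\mathcal P$ that contains $p$. Then there is a generic $u\notin\mathcal W$ with $\Phi_\tau(u)=p$.*

*Factorization.* The polynomial $\psi=pp^*-\tau(2-\tau)\varphi$ is even, and $\psi(0)=p(0)^2\ne0$. We may therefore write

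$$\psi(s)=p(0)^2\prod_{i=1}^\nu(1-\zeta_i^2s^2),\qquad\zeta_i\in\mathbb C.$$

Comparing coefficients of $s^{2\nu}$ gives $p(0)^2\prod_i\zeta_i^2=(1-\tau)^2$. Choose the signs of the $\zeta_i$ so that

$$p(0)\prod_i\zeta_i=1-\tau. \tag{13}$$

The numbers $\zeta_i^2$ are distinct. Indeed, $p$ divides $\psi+\tau(2-\tau)\varphi$, so its coefficients are algebraic over $\mathbb F(p(0),\zeta_1,\dots,\zeta_\nu)$. This field therefore has transcendence degree at least $\nu$ over $\mathbb F$. Suppose that two of the $\zeta_i^2$ coincide. If $\tau\ne1$, then (13) determines $p(0)$ from the $\zeta_i$. If $\tau=1$, then (13) forces some $\zeta_i$ to vanish. In both cases the transcendence degree is at most $\nu-1$, a contradiction.

In particular, at most one $\zeta_i$ is zero. We number them so that $\zeta_i\ne0$ for $i\ge2$.

For each sign vector $\epsilon\in\{\pm1\}^\nu$ with $\prod_i\epsilon_i=1$, put

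$$y_\epsilon(s)=-p(0)\prod_{i=1}^\nu(1+\epsilon_i\zeta_is).$$

Then $y_\epsilon y_\epsilon^*=\psi$ and $y_\epsilon(0)=-p(0)$. By (13), the coefficient of $s^\nu$ in $y_\epsilon$ is $\tau-1$.

*The polynomials $p$ and $y_\epsilon$ span $\mathcal P$.* For $I\subset\{1,\dots,\nu\}$, write $\epsilon_I$ and $\zeta_I$ for the products over $I$. On the group of admissible sign vectors, the characters $\epsilon_I$ and $\epsilon_{I'}$ agree exactly when $I'$ is $I$ or its complement $I^c$. Averaging $\epsilon_Iy_\epsilon$ over this group shows that the span contains

$$h_I=\zeta_Is^{|I|}+\zeta_{I^c}s^{\nu-|I|}.$$

For $1\le l\le\nu-1$, let $L=\{3,\dots,l+1\}$, which is empty if $l=1$. Then

$$\zeta_1h_{L\cup\{1\}}-\zeta_2h_{L\cup\{2\}}=(\zeta_1^2-\zeta_2^2)\,\zeta_L\,s^l\ne0.$$

So the span contains $s,\dots,s^{\nu-1}$. Modulo these monomials,

$$p\equiv s^\nu+p(0),\qquad y_\epsilon\equiv(\tau-1)s^\nu-p(0).$$

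Since $\tau\,p(0)\ne0$, the span also contains $s^\nu$ and $1$.

*The backward step.* We can now choose $y=y_\epsilon\notin\mathcal W$. Put

$$u=\frac{p-y}{2-\tau},\qquad w=\frac{p+y}{\tau}.$$

Both polynomials are monic of degree $\nu$, and $u\notin\mathcal W$. Moreover,

$$u^*w+uw^*=\frac{2(pp^*-yy^*)}{\tau(2-\tau)}=2\varphi. \tag{14}$$

A common root of $u$ and $u^*$ would be a root of $\varphi$, and hence zero. But $u(0)=2p(0)/(2-\tau)\ne0$. So $u$ and $u^*$ are coprime.

By (14), $q=(w-u)/2$ solves (7) with $u$ in place of $p$. Therefore

$$\Phi_\tau(u)=(1-\tau/2)\,u+(\tau/2)\,w=p.$$

The coefficients of $p$ are thus rational functions over $\mathbb F$ of those of $u$. Since $p$ is generic, so is $u$. This proves the statement.

*Completion of the proof.* Begin with a generic $p_\nu$. For $i=\nu,\dots,1$, apply the statement with $p=p_i$, $\tau=\tau_i$ and $\mathcal W=\operatorname{span}(p_i,\dots,p_\nu)$. This subspace is proper because $\dim\mathcal P=\nu+1$. We obtain a generic $p_0$ whose iterates $p_0,\dots,p_\nu$ are linearly independent. Their successive differences are then independent as well.

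Any other generic starting polynomial is the image of this one under an isomorphism of coefficient fields over $\mathbb F$. Such an isomorphism commutes with $\Phi_\tau$ and preserves nonzero determinants, so the conclusion holds for every generic $p_0$. The same argument, applied to a single step, shows that $\Phi_\tau$ is defined at every generic polynomial and has a generic value there. $\square$
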